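# A short convergence proof for derivative-free optimization with self-correcting geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scheinberg and Toint proposed a derivative-free trust-region algorithm which, outside its criticality test, repairs the interpolation set with trial points alone. They proved that a subsequence of the true gradients tends to zero if the objective is bounded below and has a Lipschitz continuous gradient, and if the linear or quadratic models have uniformly bounded Hessians. We give a self-contained proof of this theorem using two short lemmas instead of nine. The simplification comes from comparing the model with the linearization of the objective at the current iterate. One estimate then accounts both for self-correction and for the iterations that follow a criticality step.

**Keywords:** derivative-free optimization, trust-region methods, Lagrange polynomials, global convergence.

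## 1 Introduction

Model-based methods for derivative-free optimization minimize, within a trust region, a polynomial that interpolates known values of the objective (see Conn, Gould and Toint, 2000, or Conn, Scheinberg and Vicente, 2009). Their theory usually relies on extra evaluations, made only to keep the interpolation points well placed. Fasano, Morales and Nocedal (2009) obtained good numerical results without such evaluations. Scheinberg and Toint (2009), cited below as ST, then showed that ignoring geometry can lead to a non-stationary limit, but that the extra evaluations can be confined to a criticality test. Their main result, Theorem 5.8, is that the resulting algorithm satisfies $\liminf_k\|\nabla f(x_k)\|=0$ when $f$ is bounded below, $\nabla f$ is Lipschitz continuous and the model Hessians are bounded.

Related methods have since been analyzed by Powell (2012) and, with complexity bounds, by Chaudhry and Scheinberg (2025) and Chaudhry, Scheinberg and Sun (2026). These methods have dedicated geometry steps. In the last two papers the radius is reduced only when the model is known to be accurate on the whole trust region, a guarantee that the algorithm of ST does not offer. To our knowledge, the argument of ST remains the only proof of their theorem.

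The aim of this note is to give a simpler one. ST study the acceptance of trial points twice. The first analysis, for self-correction, needs a combinatorial lemma to deal with the Lagrange polynomial of the iterate. The second, for the iterations after a criticality step, uses the theory of trust regions with inexact gradients. Both depend on interpolation bounds quoted from elsewhere. We observe that the troublesome polynomial disappears if the error is expanded about the iterate, and that the same expansion, extrapolated along lines, makes the second analysis unnecessary. The proof uses no result beyond elementary calculus and linear algebra.

Several ingredients are inherited. Combining Taylor expansions with Lagrange polynomials is classical (Ciarlet and Raviart, 1972, Powell, 2001). Expansions about the iterate are used for well-poised sets by, among others, Hough and Roberts (2022) and Chaudhry and Scheinberg (2025), and the latter also work without a Lagrange polynomial for the iterate. From ST we keep the determinant argument, the successive exclusion of iteration types, and the idea of following an unchanged model after a criticality step.

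Section 2 fixes the notation and Section 3 states the algorithm. The proof is in Section 4, and Section 5 compares it with the original.

## 2 Interpolation models and trust-region steps

The problem is to minimize $f:\mathbb{R}^n\to\mathbb{R}$ using function values only. Norms are Euclidean, and $\mathcal B(x,r)$ is the closed ball with centre $x$ and radius $r$.

### 2.1 Lagrange polynomials

Let $\mathcal P$ be a space of polynomials of degree at most two that contains the affine functions, and let $\phi_0,\dots,\phi_p$ be a basis of $\mathcal P$. A set $\mathcal Y=\{y_0,\dots,y_p\}$ is *poised* if
$$D(\mathcal Y)=\big|\det[\phi_i(y_j)]\big|>0 .$$
There are then unique *Lagrange polynomials* $\ell_0,\dots,\ell_p\in\mathcal P$ with $\ell_j(y_j)=1$ and $\ell_j(y_i)=0$ for $i\ne j$, and
$$q=\sum_{j=0}^p q(y_j)\,\ell_j\qquad\text{for all } q\in\mathcal P. \tag{2.1}$$
The *model* associated with $\mathcal Y$ is the element of $\mathcal P$ that agrees with $f$ on $\mathcal Y$. Applying (2.1) to each $\phi_i$ and using multilinearity of the determinant, we see that
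$$\text{replacing } y_j \text{ by } z \text{ multiplies } D(\mathcal Y) \text{ by } |\ell_j(z)|. \tag{2.2}$$

We call a poised set *$\Lambda$-poised in* $\mathcal B(y_0,\epsilon)$ if it lies in this ball and $|\ell_j|\le\Lambda$ on the ball for $j=1,\dots,p$. ST impose the bound for $j=0$ too, but we shall not need it.

### 2.2 Trial points

At iteration $k$ we have an iterate $x_k$, a radius $\Delta_k$ and a poised set $\mathcal Y_k=\{y_{k,0},\dots,y_{k,p}\}$, always labelled so that $y_{k,0}=x_k$. We write $\ell_{k,j}$ for its Lagrange polynomials and $m_k$ for its model, and set $g_k=\nabla m_k(x_k)$ and $H_k=\nabla^2m_k(x_k)$. A trial point $x_k^+\in\mathcal B(x_k,\Delta_k)$ must satisfy the Cauchy condition
$$m_k(x_k)-m_k(x_k^+)\ \ge\ \kappa_{\rm C}\|g_k\|\min\left[\frac{\|g_k\|}{1+\|H_k\|},\Delta_k\right] \tag{2.3}$$
for a fixed $\kappa_{\rm C}\in(0,1)$. It is judged by the ratio
$$\rho_k=\frac{f(x_k)-f(x_k^+)}{m_k(x_k)-m_k(x_k^+)}. \tag{2.4}$$

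## 3 The self-correcting algorithm

A rejected trial point may take the place of a far or a close interpolation point, taken respectively from
$$\mathcal F_k=\{y_{k,j}:\ \|y_{k,j}-x_k\|>\beta\Delta_k,\ \ \ell_{k,j}(x_k^+)\ne0\},$$
$$\mathcal C_k=\{y_{k,j}:\ j\geq 1,\ \ \|y_{k,j}-x_k\|\le\beta\Delta_k,\ \ |\ell_{k,j}(x_k^+)|>\Lambda\}.$$

---

**Algorithm 1** (Algorithm 2 of ST)

**Step 0: Initialization.** Choose points $x_0$ and $v_0$, a poised set $\mathcal Y_0\ni x_0$, and constants $\Delta_0,\epsilon_0,\theta>0$, $\ \eta,\mu\in(0,1)$, $\ 0<\gamma_1\le\gamma_2<1$, $\ \beta\ge1$ and $\Lambda>1$. Set $k=0$.

**Step 1: Criticality test.** While $\|g_k\|<\epsilon_k$, replace $\epsilon_k$ by a number in $(0,\mu\epsilon_k]$, replace $\mathcal Y_k$ by a set containing $x_k$ that is $\Lambda$-poised in $\mathcal B(x_k,\epsilon_k)$, and recompute $m_k$. If this was done at least once, set $\Delta_k=\theta\|g_k\|$ and $v_k=x_k$, and call $k$ a *restart*.

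**Step 2: Trial point.** Find $x_k^+\in\mathcal B(x_k,\Delta_k)$ satisfying (2.3).

**Step 3: Evaluation.** Compute $f(x_k^+)$ and $\rho_k$.

**Step 4: Update.** Call $\mathcal Y_k$ *locked* if $x_k=v_k$ and $\Delta_k>\epsilon_k$. Execute the first case that applies.

- **4a (success).** If $\rho_k\ge\eta$, set $x_{k+1}=x_k^+$, choose $\Delta_{k+1}\ge\Delta_k$, and let $x_k^+$ replace a point $y_{k,j}$ with $\ell_{k,j}(x_k^+)\neq0$.
- **4b (far exchange).** If $\mathcal Y_k$ is not locked and $\mathcal F_k\ne\emptyset$, let $x_k^+$ replace a point of $\mathcal F_k$.
- **4c (close exchange).** If $\mathcal Y_k$ is not locked and $\mathcal C_k\ne\emptyset$, let $x_k^+$ replace a point of $\mathcal C_k$.
- **4d (reduction).** Otherwise choose $\Delta_{k+1}\in[\gamma_1\Delta_k,\gamma_2\Delta_k]$.

**Step 5: Next iteration.** Carry over everything not changed in Step 4, update the model, increase $k$ by one and return to Step 1.

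---

By (2.2), every interpolation set is poised. Each contains its iterate, so $m_k(x_k)=f(x_k)$.

We index thresholds by iteration and make explicit two conventions used in the proofs of ST: rebuilt sets contain the iterate, and a restart resets the current radius (see their (5.24)). We also leave two choices freer than they do.

- Their new threshold in Step 1 is $\mu\|g_k\|$. This is admissible above unless $g_k=0$, in which case their step is undefined.
- In Step 4a they remove a point maximizing $\|y_{k,j}-x_k^+\|^2|\ell_{k,j}(x_k^+)|$. If $x_k^+\notin\mathcal Y_k$, this maximum is positive because $\sum_j\ell_{k,j}=1$, so the choice is admissible. If $x_k^+\in\mathcal Y_k$, the set is left as it is.

## 4 Global convergence

The assumptions are those of ST, up to the naming of constants.

**A1:** $f$ is differentiable, with an $L$-Lipschitz gradient, on an open set $\mathcal V$ containing the iterates.

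**A2:** $f$ is bounded below on $\mathcal V$.

**A3:** $1+\|H_k\|\le\kappa_{\rm H}$ for every model used in Step 2.

In A1 it is understood that $\mathcal V$ contains the segments joining each iterate to its trial and interpolation points. ST use this tacitly in their Lemmas 5.2 and 5.6, and some such convention is unavoidable. Indeed, if $f(x)=x$ for $x>0$, $f(x)=2$ for $x\le0$ and $x_0=1$, then all iterates stay in $(0,\infty)$, where $f'=1$.

Our first lemma compares the model with the linearization of $f$ at the iterate. Put $\kappa_{\rm e}=\frac12p\Lambda L$.

**Lemma 4.1** *Suppose that A1 holds. Let $\mathcal Y$ be any interpolation set of the algorithm, with iterate $x=y_0$ and model $m$, and let $t(y)=f(x)+\langle\nabla f(x),y-x\rangle$. Then, for all $s\in\mathbb{R}^n$,*
$$|m(x+s)-t(x+s)|\le\tfrac12L\sum_{j=1}^p\|y_j-x\|^2\,|\ell_j(x+s)|. \tag{4.1}$$
*If $\mathcal Y$ is $\Lambda$-poised in $\mathcal B(x,\epsilon)$, then also, for all $s\in\mathbb{R}^n$,*
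$$|m(x+s)-t(x+s)|\le\kappa_{\rm e}\|s\|\max[\epsilon,\|s\|], \tag{4.2}$$
*and*
$$\|\nabla m(x)-\nabla f(x)\|\le\kappa_{\rm e}\epsilon. \tag{4.3}$$

**Proof.** The polynomial $q=m-t$ belongs to $\mathcal P$, and A1 gives
$$|q(y_j)|=|f(y_j)-t(y_j)|\le\tfrac12L\|y_j-x\|^2 .$$
In particular $q(y_0)=0$, and (4.1) follows from (2.1).

In the $\Lambda$-poised case, (4.1) shows that $|q|\le\kappa_{\rm e}\epsilon^2$ on $\mathcal B(x,\epsilon)$. Write $s=\tau u$ with $\|u\|=\epsilon$ and $\tau\ge0$. Since $q$ is at most quadratic and vanishes at $x$,
$$q(x+\tau u)=\tfrac12\tau(\tau+1)\,q(x+u)+\tfrac12\tau(\tau-1)\,q(x-u). \tag{4.4}$$
The absolute values of the two coefficients add up to $\tau\max[1,\tau]$, which proves (4.2). Dividing (4.2) by $\|s\|$ and letting $s\to0$ along each direction gives (4.3). □

From now on, quantities indexed by $k$ have the values they take on leaving Step 1. The next lemma says that a trial point can be rejected only if the radius is large relative to the model gradient, in either of two situations. The first is the self-correction property of ST, and the second is the one that follows a restart.

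**Lemma 4.2** *Suppose that A1 and A3 hold, that $\rho_k<\eta$, and that either*

*(i) $\mathcal F_k\cup\mathcal C_k=\emptyset$, or*

*(ii) $\mathcal Y_k$ is $\Lambda$-poised in $\mathcal B(x_k,\epsilon_k)$ and $\epsilon_k\le\Delta_k$.*

*Then $\Delta_k\ge\kappa_\Delta\|g_k\|$, where*
$$\kappa_\Delta=\min\left[\frac1{\kappa_{\rm H}},\ \frac{(1-\eta)\kappa_{\rm C}}{\kappa_{\rm e}\beta^2+\frac12L}\right]\le1 .$$

**Proof.** Let $t$ be the linearization of $f$ at $x_k$. We claim that $|m_k(x_k^+)-t(x_k^+)|\le\kappa_{\rm e}\beta^2\Delta_k^2$. In case (i), each $j\ge1$ satisfies either $\ell_{k,j}(x_k^+)=0$, or both $\|y_{k,j}-x_k\|\le\beta\Delta_k$ and $|\ell_{k,j}(x_k^+)|\le\Lambda$, so the claim follows from (4.1). In case (ii) it follows from (4.2) and $\beta\geq 1$.

Since also $|f(x_k^+)-t(x_k^+)|\le\frac12L\Delta_k^2$, we obtain from (2.4), (2.3) and A3 that
$$\begin{aligned}
(\kappa_{\rm e}\beta^2+\tfrac12L)\Delta_k^2\ &\ge\ f(x_k^+)-m_k(x_k^+)\\
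&=\ (1-\rho_k)\big[m_k(x_k)-m_k(x_k^+)\big]\\
&\ge\ (1-\eta)\kappa_{\rm C}\|g_k\|\min\left[\frac{\|g_k\|}{\kappa_{\rm H}},\Delta_k\right].
\end{aligned}$$
If $\Delta_k\ge\|g_k\|/\kappa_{\rm H}$, we are done. Otherwise the minimum is $\Delta_k$, and we divide by it. □

The convergence theorem follows directly from these two lemmas.

**Theorem 4.3** *Suppose that A1–A3 hold. If the loop in Step 1 runs forever at some iterate, then that iterate is stationary. Otherwise there are infinitely many restarts, and $\nabla f(x_k)\to0$ as $k\to\infty$ through the restarts. In particular,*
$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0 .$$

**Proof.** If the loop runs forever at $x$, its thresholds $\epsilon$ tend to zero and each rebuilt model satisfies $\|\nabla m(x)\|<\epsilon$. Then (4.3) gives $\|\nabla f(x)\|\le(1+\kappa_{\rm e})\epsilon\to0$.

Suppose now that Step 1 always terminates. The values $f(x_k)$ are non-increasing and, by A2, have a finite limit $f_*$. Hence
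$$\delta_k\stackrel{\rm def}{=}\left[\frac{\kappa_{\rm H}\,(f(x_k)-f_*)}{\eta\kappa_{\rm C}}\right]^{1/2}\longrightarrow0 .$$
By (2.3) and A3, a success decreases $f$ by at least $(\eta\kappa_{\rm C}/\kappa_{\rm H})\min[\|g_k\|,\Delta_k]^2$. Therefore
$$\min[\|g_k\|,\Delta_k]\le\delta_k\qquad\text{at every successful iteration.} \tag{4.5}$$

*There are infinitely many restarts.* Suppose that none occurs after iteration $k_0$. For $k\ge k_0$ the threshold is then a constant $\epsilon>0$, and $\|g_k\|\ge\epsilon$. A reduction requires either $\Delta_k>\epsilon$ or, by Lemma 4.2(i), $\Delta_k\ge\kappa_\Delta\epsilon$. Thus
$$\Delta_k\ge\min[\Delta_{k_0},\gamma_1\kappa_\Delta\epsilon]>0\qquad\text{for all }k\ge k_0. \tag{4.6}$$
We exclude the four cases of Step 4 in turn.

- By (4.5), (4.6) and $\delta_k\to0$, there are finitely many successes.
- After they cease, the radius never grows, and each reduction multiplies it by at most $\gamma_2<1$. By (4.6), there are finitely many reductions.
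- After these cease too, the ball $\mathcal B(x_k,\beta\Delta_k)$ is fixed and contains every trial point. The number of interpolation points outside it drops at each far exchange and never rises, so there are finitely many far exchanges.
- All later iterations are close exchanges. By (2.2), each multiplies $D(\mathcal Y_k)>0$ by more than $\Lambda>1$. But the interpolation points stay in a bounded set, so $D(\mathcal Y_k)$ is bounded.

This contradiction proves the claim. Each restart multiplies the threshold by at most $\mu$, so it also follows that $\epsilon_k\to0$.

*The gradient tends to zero along the restarts.* Let $k$ be a restart. From iteration $k$ onwards, as long as the trial points are rejected and the radius exceeds $\epsilon_k$, the set is locked and Step 4d is executed. This changes only the radius, and so triggers no new restart. The radius shrinks geometrically, so there is a first iteration $r\ge k$ that is successful or has $\Delta_r\le\epsilon_k$. We have $x_r=x_k$, $g_r=g_k$ and $\delta_r=\delta_k$.

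If $r=k$, then $\Delta_r=\theta\|g_k\|$. If $r>k$, then Lemma 4.2(ii) applies to iteration $r-1$ and gives $\Delta_r\ge\gamma_1\kappa_\Delta\|g_k\|$. With $\kappa=\min[\theta,\gamma_1\kappa_\Delta]<1$, the definition of $r$ and (4.5) now yield
$$\kappa\|g_k\|\le\min[\|g_r\|,\Delta_r]\le\max[\epsilon_k,\delta_k].$$
By (4.3), every restart $k$ therefore satisfies
$$\|\nabla f(x_k)\|\le\kappa_{\rm e}\epsilon_k+\kappa^{-1}\max[\epsilon_k,\delta_k], \tag{4.7}$$
and the right-hand side tends to zero. □

ST ask for models of degree at least one only when $k$ is large. This case is included, because any tail of a run is itself a run of Algorithm 1. The space $\mathcal P$ may even change at restarts, provided $p$ is replaced in $\kappa_{\rm e}$ by its largest possible value, $\frac12n(n+3)$.

## 5 Discussion

Theorem 4.3 contains Theorem 5.8 of ST. It also identifies a subsequence along which the gradients vanish, and bounds them by (4.7). The proof is shorter for three reasons.

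First, the sum in (4.1) omits $j=0$. The bound used by ST has weights $\|y_j-x_k^+\|^2$, so a large error might be due to the iterate, the one point that cannot be exchanged. Their Lemma 5.1 and the second half of the proof of their Lemma 5.2 serve to find another culprit. With weights $\|y_j-x_k\|^2$, the question does not arise.

Second, (4.2) is valid outside the sampling ball. A freshly rebuilt model thus satisfies the same estimate at the trial point as a model for which no exchange is available. This removes the inexact-gradient analysis of their Lemmas 5.6 and 5.7. Near the iterate, the same inequality gives the gradient bound that they quote in their Lemma 2.5.

Third, we never prove that a restart is followed by a success, which ST do by calibrating the threshold against a supposed lower bound on the gradient. If the radius reaches the threshold first, the model gradient is already small, and this serves equally well. Inequality (4.5) likewise spares us their separate treatment of finitely and infinitely many successes.

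Finally, we have used models of degree at most two, as ST do in their Lemma 5.6. The proof extends to any fixed degree $d$ if $\|H_k\|$ in (2.3) and A3 is taken to be the maximum of $\|\nabla^2m_k\|$ over the trust region. Only the use of (4.4) must be replaced. Equivalence of norms on polynomials of degree at most $d$, applied to $u\mapsto q(x+\epsilon u)$ on the unit ball, gives (4.3) with $c\kappa_{\rm e}$ in place of $\kappa_{\rm e}$, where $c$ depends only on $n$ and $d$. In case (ii) of Lemma 4.2, Taylor's formula then gives $|q(x_k^+)|\le(c\kappa_{\rm e}+\frac12\kappa_{\rm H})\Delta_k^2$. The rest of the argument changes only in its constants.
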